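# ON THE COMPLEXITY OF PROXIMAL EXTRAGRADIENT METHODS THAT QUERY THE ERGODIC MEAN

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze a form of the hybrid proximal extragradient (HPE) method for monotone variational inequalities in which the map is evaluated at the ergodic mean of the iterates. The mean is then a strong approximate solution, and the analysis works in any norm. We derive three oracle-complexity bounds.

First, suppose that the derivative of order $p-1$ is Lipschitz continuous and that the feasible set carries a bounded regularizer which is uniformly convex of power $q$. Then $N$ evaluations of the derivatives up to order $p-1$ give a gap of $\mathcal O(N^{-(p-1+(p+1)/q)})$. This is optimal for deterministic methods on $\ell_\nu$ balls of large dimension when $1<\nu\le p+1$.

Second, suppose that the feasible set is a simplex in $\mathbb R^n$, or a product of simplices of total mass one, and that the entries of the Jacobian are bounded by $L$ and $L$-Lipschitz in the $\ell_1$ norm. Then $\mathcal O(1+(L\ln^2 n/\varepsilon)^{2/3})$ values of the map, and no derivatives, give a gap of $\varepsilon$. This improves the $1/\varepsilon$ dependence of mirror-prox for these nonlinear maps.

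Third, a parameter-free, affine-invariant Newton method has a dimension-free $\mathcal O(1/k)$ gap on every compact convex set when the Jacobian is Lipschitz continuous.

**Key words.** extragradient, variational inequality, ergodic mean, oracle complexity, non-Euclidean norms, Newton and secant methods

**AMS subject classifications.** 90C60, 90C33, 90C53, 47H05, 65K15

## 1. Introduction.

Convex programs, convex-concave games, and many equilibrium models lead to a *monotone variational inequality* (VI). Given a closed convex set $X\subset\mathbb R^n$ and a monotone map $F$, one seeks $x^*\in X$ with $\langle F(x^*),u-x^*\rangle\ge0$ for every $u\in X$. For bounded $X$, the quality of $x\in X$ is measured by

$$\operatorname{gap}(x):=\max_{u\in X}\langle F(x),x-u\rangle,\qquad \operatorname{gap}_w(x):=\max_{u\in X}\langle F(u),x-u\rangle .$$

Monotonicity gives $0\le\operatorname{gap}_w\le\operatorname{gap}$. The point $x$ is an $\varepsilon$-*strong* solution if $\operatorname{gap}(x)\le\varepsilon$, and an $\varepsilon$-*weak* solution if $\operatorname{gap}_w(x)\le\varepsilon$.

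Monteiro and Svaiter [18] established the complexity of the HPE method of Solodov and Svaiter [21]. Their fastest rates are $\mathcal O(1/k)$ for Korpelevich's method and $\mathcal O(1/k^{3/2})$ for the Newton proximal extragradient (NPE) method. Both concern the ergodic mean as a weak solution. Their bound for the mean as a strong solution [18, Theorem 5.5] has an additional term of order $1/\sqrt k$, which vanishes for affine maps. It arises because the mean of the values of $F$ differs from the value of $F$ at the mean.

In this paper we remove that discrepancy by construction. We evaluate $F$ at the mean and use weighted differences of successive values as extragradient directions. Monotonicity alone shows that the basic HPE estimate survives this change. Moreover, the mean moves about $k$ times more slowly than the iterates, so local models of $F$ stay accurate for much longer steps. This has the following consequences.

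*Higher-order methods in normed spaces.* Suppose that $F$ has a Lipschitz derivative of order $p-1$ in some norm, and that $X$ carries a bounded regularizer which is uniformly convex of power $q\ge2$. We find an $\varepsilon$-strong solution with $\mathcal O(\varepsilon^{-1/\kappa})$ evaluations of $F$ and its derivatives up to order $p-1$ (Theorem 4.3), where

$$\kappa:=p-1+\frac{p+1}{q}. \tag{1}$$

For strongly convex regularizers, this lowers the best non-Euclidean exponent known to us from $2/(p+1)$ to $2/(3p-1)$. For methods that use Jacobians, it falls from $2/3$ to $2/5$. On $\ell_\nu$ balls of large dimension with $1<\nu\le p+1$, we prove a matching lower bound for deterministic methods, even for weak solutions (Theorem 5.1).

*The NPE rate without Jacobians.* Suppose that $X$ is a simplex, or a product of simplices of total mass one, and that the entries of $F'$ are bounded by $L$ and $L$-Lipschitz in the $\ell_1$ norm. We obtain a gap of $\mathcal O(L\ln^2n/N^{3/2})$ from $N$ values of $F$ (Theorem 6.1). To our knowledge, this is the first bound for this nonlinear class that beats $1/N$ using only values of $F$ and with polylogarithmic dependence on the dimension.

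*Arbitrary compact sets.* If $F'$ is Lipschitz continuous, a Newton method with no regularizer and no line search has gap $\mathcal O(1/k)$, with an affine-invariant constant (Theorem 3.3).

All these bounds count oracle calls in exact arithmetic. We do not estimate the cost of the auxiliary problems.

The closest earlier results are the following. Nemirovski's mirror-prox method [20] finds $\varepsilon$-weak solutions of Lipschitz problems in $\mathcal O(1/\varepsilon)$ iterations, for any strongly convex regularizer. The NPE rate was extended to $\mathcal O(\varepsilon^{-2/(p+1)})$ in [1, 4, 9, 16], including non-Euclidean versions. In Euclidean space, the exponent $2/(3p-1)$ was recently reached in [11, 22, 23], and [22] proves a matching lower bound. The Halpern-type and anchoring arguments used in that setting rely on the inner product.

For *bilinear* games on simplices, Karmarkar, O'Carroll, and Sidford [12, 13] broke the $1/\varepsilon$ barrier and reached $\tilde{\mathcal O}(\varepsilon^{-2/3})$ matrix-vector products. This matches, up to logarithmic factors, a lower bound of Kornowski and Shamir [14] for deterministic methods. Section 6 uses a central idea of [12, 13]: a locally rescaled matrix has bounded Frobenius norm, so each failed step can be charged to an improvement of a model of the matrix. Jiang and Mokhtari [10] learn the Jacobian of a nonlinear map inside the HPE method, with an improvement over $1/k$ that depends polynomially on $n$.

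Evaluation at averaged points is standard in accelerated convex minimization [6, 7, 19]. Cai, Luo, Wei, and Zheng [5] play the mean and take differences of the feedback in games with linear utilities, where the differences are exact values of the map. Our Lemma 3.1 shows that monotonicity can replace linearity. It is a discrete relative of the Lyapunov inequalities for best-response dynamics in [8].

Section 2 collects facts about regularizers. Section 3 presents the basic scheme and the affine-invariant Newton method. Sections 4 and 5 contain the upper and lower bounds for higher-order methods. Section 6 treats simplices, and section 7 lists what remains open.

**Notation.** We write $\langle\cdot,\cdot\rangle$ for the standard pairing on $\mathbb R^n$, $\|\cdot\|$ for an arbitrary norm, and $\|\cdot\|_*$ for its dual. The $\ell_\nu$ norm is $\|\cdot\|_\nu$, and $\Delta_n$ is the unit simplex. Throughout, $X$ is nonempty, closed, and convex, and $F:X\to\mathbb R^n$ is continuous and monotone.

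## 2. Regularizers.

In this section we introduce the quantities that replace squared distances in the HPE method.

A *regularizer* is a continuous convex function $h:X\to\mathbb R$ such that the minimum

$$\Phi(s):=\min_{u\in X}\{\langle s,u\rangle+h(u)\}$$

is attained for every $s\in\mathbb R^n$. We measure the suboptimality of $u\in X$ by

$$\delta(s;u):=\langle s,u\rangle+h(u)-\Phi(s)\ge0 .$$

DEFINITION 1. *Let $q\ge2$. A continuous function $h:X\to\mathbb R$ is a $q$-regularizer centered at $x_0\in X$ if $\min_X h=h(x_0)=0$ and, for all $u,w\in X$ and $\theta\in[0,1]$,*

$$h(\theta u+(1-\theta)w)\le\theta h(u)+(1-\theta)h(w)-\theta(1-\theta)\|u-w\|^q. \tag{2}$$

The following examples are standard.

- For the $\ell_\nu$ norm with $1<\nu\le2$, take $q=2$ and $h(u)=\|u-x_0\|_\nu^2/(\nu-1)$; see [2].
- For the $\ell_\nu$ norm with $2\le\nu<\infty$, take $q=\nu$ and $h(u)=2^{\nu-1}\|u-x_0\|_\nu^\nu$. Here (2) follows from Clarkson's inequality.
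- For $X=\Delta_n$ with the $\ell_1$ norm, take $q=2$ and $h(u)=2\sum_iu_i\ln(nu_i)$. Here (2) follows from Pinsker's inequality, and $h\le2\ln n$.

LEMMA 2.1. *Let $h$ be a $q$-regularizer. Then $\langle s,\cdot\rangle+h$ has a unique minimizer $z(s)$ on $X$ for every $s$, and*

(a) *$\delta(s;u)\ge\|u-z(s)\|^q$ for every $u\in X$;*

(b) *the map $z(\cdot)$ is continuous;*

(c) *$\delta(s+v;z(s))\le\|v\|_*^{q/(q-1)}$ for every $v\in\mathbb R^n$.*

*Proof.* If $z$ is a minimizer, apply (2) with $w=z$, divide by $\theta$, and let $\theta\downarrow0$. This gives the inequality in (a), and hence uniqueness. For $s=0$ it gives $h(u)\ge\|u-x_0\|^q$, so a minimizer exists for every $s$.

Adding two instances of (a), we get $2\|z(s)-z(s')\|^q\le\langle s-s',z(s')-z(s)\rangle$, which implies (b). Finally,

$$\delta(s+v;z(s))=\max_{u\in X}\{\langle v,z(s)-u\rangle-\delta(s;u)\}\le\max_{t\ge0}\{\|v\|_*t-t^q\}\le\|v\|_*^{q/(q-1)}. \qquad ∎$$

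## 3. The ergodic HPE scheme.

This section contains the estimate on which all our upper bounds rest. Let $h$ be any regularizer.

**Ergodic HPE scheme:**

0) Let $x_0\in X$ be given and set $\Lambda_0=0$, $s_0=0$, and $k=1$.

1) Choose $\lambda_k>0$ and $y_k\in X$.

2) Set
$$\Lambda_k=\Lambda_{k-1}+\lambda_k,\qquad x_k=\frac{\Lambda_{k-1}x_{k-1}+\lambda_ky_k}{\Lambda_k},\qquad s_k=\Lambda_kF(x_k).$$
Set $k\leftarrow k+1$ and go to step 1.

**end**

Thus $x_k$ is the ergodic mean of $y_1,\dots,y_k$. Each method below chooses $y_k$ so that $\delta(s_k;y_k)$ is small.

To see the connection with [18], let $X=\mathbb R^n$ and $h=\frac12\|\cdot-x_0\|_2^2$. Put $z_k=x_0-s_k$ and $v_k=(s_k-s_{k-1})/\lambda_k$. Then $z_k=z_{k-1}-\lambda_kv_k$, and

$$2\delta(s_k;y_k)=\|\lambda_kv_k+y_k-z_{k-1}\|_2^2,\qquad 2\delta(s_{k-1};y_k)=\|y_k-z_{k-1}\|_2^2 .$$

These are the two quantities compared in the HPE error criterion. For affine $F$ we have $v_k=F(y_k)$. For nonlinear $F$ this may fail, but the weighted mean of $v_1,\dots,v_k$ is always exactly $F(x_k)$.

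For $\Lambda\ge0$ and $x\in X$, define

$$E(\Lambda,x):=\max_{u\in X}\{\Lambda\langle F(x),x-u\rangle-h(u)\}=\Lambda\langle F(x),x\rangle-\Phi(\Lambda F(x)).$$

By the definition of $\delta$, for every $u\in X$,

$$E(\Lambda,x)=\Lambda\langle F(x),x-u\rangle-h(u)+\delta(\Lambda F(x);u). \tag{3}$$

LEMMA 3.1. *Let $\Lambda\ge0$, $\lambda>0$, and $x,y\in X$. Put $\Lambda^+=\Lambda+\lambda$ and $x^+=(\Lambda x+\lambda y)/\Lambda^+$. Then*

$$E(\Lambda^+,x^+)\le E(\Lambda,x)-\delta(\Lambda F(x);y)+\delta(\Lambda^+F(x^+);y).$$

*Proof.* We have $\Lambda^+(x^+-y)=\Lambda(x-y)$, and $x-x^+$ is a positive multiple of $x-y$. Hence monotonicity gives

$$\Lambda^+\langle F(x^+),x^+-y\rangle=\Lambda\langle F(x^+),x-y\rangle\le\Lambda\langle F(x),x-y\rangle .$$

Now apply (3) with $u=y$ to both pairs. ∎

THEOREM 3.2. *If $\min_Xh=0$, then, for every $k$ and every $u\in X$,*

$$\Lambda_k\langle F(x_k),x_k-u\rangle+\delta(s_k;u)+\sum_{i=1}^k\delta(s_{i-1};y_i)\le h(u)+\sum_{i=1}^k\delta(s_i;y_i). \tag{4}$$

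*Proof.* Sum the inequality of Lemma 3.1, note that $E(0,x_0)=0$, and use (3). ∎

**3.1. An affine-invariant Newton method.** The choice $h=0$ is already useful. Suppose that $X$ is compact and that $F$ is continuously differentiable near $X$. Let $\Gamma$ satisfy

$$\langle F(x+\theta(y-x))-F(x)-\theta F'(x)(y-x),\,y-u\rangle\le\Gamma\theta^2 \tag{5}$$

for all $x,y,u\in X$ and $\theta\in[0,1]$. The smallest such $\Gamma$ is invariant under affine changes of variables. If $F'$ is $L_1$-Lipschitz in a norm in which $X$ has diameter $D$, then $\Gamma=L_1D^3/2$ is admissible.

THEOREM 3.3. *Let $x_0\in X$ and $\theta_k=2/(k+1)$. For $k\ge1$, let $y_k\in X$ solve the affine monotone VI*

$$\langle F(x_{k-1})+\theta_kF'(x_{k-1})(y_k-x_{k-1}),\,u-y_k\rangle\ge0\qquad\forall u\in X,$$

*and set $x_k=x_{k-1}+\theta_k(y_k-x_{k-1})$. Then $\operatorname{gap}(x_k)\le4\Gamma/(k+1)$.*

*Proof.* The point $y_k$ exists because $X$ is compact. The method is the ergodic HPE scheme with $h=0$, $\lambda_k=k$, and $\Lambda_k=k(k+1)/2$. By (5),

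$$\delta(s_k;y_k)=\Lambda_k\max_{u\in X}\langle F(x_k),y_k-u\rangle\le\Lambda_k\theta_k^2\Gamma\le2\Gamma .$$

Hence (4) gives $\Lambda_k\operatorname{gap}(x_k)\le2k\Gamma$. ∎

This is the VI counterpart of the contracting Newton method of Doikov and Nesterov [7] for convex minimization. Globalizing Newton's method by means of the gap function goes back to Marcotte and Dussault [17].

## 4. Higher-order methods in normed spaces.

Our goal in this section is the rate with exponent (1). The set $X$ may be unbounded. We make the following assumptions, in which $R,L>0$ and $p\ge1$ are known.

(A.1) $h$ is a $q$-regularizer centered at $x_0$.

(A.2) The VI has a solution $x^*$ with $h(x^*)\le R^q$.

(A.3) An oracle called at $w\in X$ returns a continuous map $P_w:X\to\mathbb R^n$ such that $\|F(x)-P_w(x)\|_*\le L\|x-w\|^p$ for all $x\in X$.

If the derivative of $F$ of order $p-1$ is $(p!L)$-Lipschitz, the Taylor polynomial of degree $p-1$ satisfies (A.3). Note that a call at $w$ also supplies $F(w)=P_w(w)$.

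For an integer $N\ge1$, define

$$r:=\frac R{N^{1/q}},\qquad\eta:=\Big(\frac r8\Big)^q,\qquad\Lambda_k:=\frac{(r/8)^{q-1}}{Lr^p}\Big(\frac kp\Big)^p,\qquad\theta_k:=1-\frac{\Lambda_{k-1}}{\Lambda_k}.$$

Bernoulli's inequality gives $\theta_k\le p/k$, and therefore

$$\Lambda_kL(\theta_kr)^p\le(r/8)^{q-1}. \tag{6}$$

We fix these weights in advance and bound the total length of the inner loops. Kovalev and Gasnikov [15] use this strategy for convex minimization.

**Ergodic NPE method of order $p$:**

0) Set $s_0=0$ and $k=1$.

1) Put $a(y)=(1-\theta_k)x_{k-1}+\theta_ky$ and $H(y)=\Lambda_kF(a(y))$. Set $t=s_{k-1}$.

2) Set $w=z(t)$, call the oracle at $a(w)$, and put $Q(y)=\Lambda_kP_{a(w)}(a(y))$. Find $y\in X$ and $\tau\in(0,1]$ such that
$$y=z\big((1-\tau)t+\tau Q(y)\big),\qquad\|y-w\|\le r,\qquad(1-\tau)(r-\|y-w\|)=0. \tag{7}$$

3) Evaluate $H(y)$. If $\tau<1$, set $t\leftarrow(1-\tau)t+\tau H(y)$ and go to step 2.

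4) Set $y_k=y$, $x_k=a(y)$, and $s_k=H(y)$. If $k=N$, output $x_N$. Otherwise set $k\leftarrow k+1$ and go to step 1.

**end**

Each pass through steps 2 and 3 uses two oracle calls, since (7) involves known data only. We call a pass *damped* if $\tau<1$. For the Taylor model with $p=2$, the map $Q$ is affine and monotone, so (7) is a regularized affine monotone VI combined with a scalar search.

LEMMA 4.1. *System (7) has a solution, and every solution satisfies*

$$\delta\big((1-\tau)t+\tau H(y);\,y\big)\le\tau\eta. \tag{8}$$

*Proof.* Let $K=\{y\in X:\|y-w\|\le r\}$, and let $\Pi:X\to K$ be the radial retraction toward $w$. For $(y,\tau)\in K\times[0,1]$, put $\hat y=z((1-\tau)t+\tau Q(y))$. Let $\hat\tau$ be the projection of $\tau+r-\|\hat y-w\|$ onto $[0,1]$. By Brouwer's theorem, the map $(y,\tau)\mapsto(\Pi\hat y,\hat\tau)$ has a fixed point.

At a fixed point $\tau>0$, because $\tau=0$ would give $\hat y=w$ and $\hat\tau>0$. It follows that $\|\hat y-w\|\le r$, with equality if $\tau<1$. Thus $y=\hat y$, and (7) holds.

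By (A.3) and (6), $\|H(y)-Q(y)\|_*\le(r/8)^{q-1}$. Lemma 2.1(c) then bounds the left side of (8) by $\tau^{q/(q-1)}\eta\le\tau\eta$. ∎

The next result charges the damped passes to a term on the left side of (4).

LEMMA 4.2. *Iteration $k$ terminates, $\delta(s_k;y_k)\le\eta$, and the number of its damped passes is at most $1+\delta(s_{k-1};y_k)/r^q$.*

*Proof.* Let $u\in X$ be any point with

$$\delta(H(u);u)\le\eta. \tag{9}$$

We claim that there are at most $1+\delta(s_{k-1};u)/r^q$ damped passes.

Consider a damped pass, and let $t^+=(1-\tau)t+\tau H(y)$. By the definition of $\delta$,

$$\delta(t^+;u)-\delta(t^+;y)=(1-\tau)\big[\delta(t;u)-\delta(t;y)\big]+\tau\big[\langle H(y),u-y\rangle+h(u)-h(y)\big].$$

Since $H$ is monotone, the last bracket is at most $\delta(H(u);u)-\delta(H(u);y)$. Using (8), (9), Lemma 2.1(a), and $\|y-w\|=r$, we obtain

$$\delta(t^+;u)\le(1-\tau)\big[\delta(t;u)-r^q\big]+\tau\big[2\eta-\|y-z(H(u))\|^q\big]. \tag{10}$$

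Suppose that $\delta(t;u)\le2\eta$. Then $\|u-w\|\le r/4$ and $\|u-z(H(u))\|\le r/8$, so $\|y-z(H(u))\|\ge r/2$. Both brackets in (10) are then negative, which is impossible. Hence every damped pass starts with $\delta(t;u)>2\eta$.

If the following pass is also damped, then $\delta(t^+;u)>2\eta$, and (10) forces $\delta(t^+;u)\le\delta(t;u)-r^q$. This proves the claim.

We next show that a point satisfying (9) exists. Let $K$ be the intersection of $X$ with a closed ball about $x_0$ of radius larger than $\|H(x_0)\|_*^{1/(q-1)}$. By Brouwer's theorem and Lemma 2.1 applied on $K$, some $u\in K$ minimizes $\langle H(u),\cdot\rangle+h$ over $K$. Then

$$\|u-x_0\|^q\le h(u)\le\langle H(u),x_0-u\rangle\le\langle H(x_0),x_0-u\rangle .$$

So $u$ lies in the interior of the ball, and by convexity $\delta(H(u);u)=0$.

The claim now shows that the iteration terminates. Its last pass has $\tau=1$, so (8) shows that $u=y_k$ satisfies (9). Applying the claim to this point completes the proof. ∎

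THEOREM 4.3. *Under (A.1)–(A.3), the method makes at most $7N$ oracle calls, and for every $u\in X$,*

$$\langle F(x_N),x_N-u\rangle\le8^{q-1}p^p\,\frac{LR^{p+1}}{N^\kappa}\Big(1+\frac{h(u)}{R^q}\Big). \tag{11}$$

*In particular, if $h\le R^q$ on $X$, then $\operatorname{gap}(x_N)\le2\cdot8^{q-1}p^pLR^{p+1}N^{-\kappa}$.*

*Proof.* The method is an instance of the ergodic HPE scheme with $\lambda_k=\Lambda_k-\Lambda_{k-1}$. Monotonicity gives $\langle F(x_k),x_k-x^*\rangle\ge0$. Thus (4) and Lemma 4.2 yield, for $k\le N$,

$$\delta(s_k;x^*)+\sum_{i=1}^k\delta(s_{i-1};y_i)\le R^q+N\eta=(1+8^{-q})Nr^q. \tag{12}$$

By Lemma 4.2, the total number of passes is at most $2N+(1+8^{-q})N\le7N/2$.

Inequality (4) also gives $\Lambda_N\langle F(x_N),x_N-u\rangle\le h(u)+R^q$. Since

$$R^q/\Lambda_N=8^{q-1}p^pLR^{p+1}N^{-\kappa},$$

this is (11). ∎

For example, on $\Delta_n$ with $p=2$ and the $\ell_1$ norm, an $\varepsilon$-strong solution is found with $\mathcal O(1+(L\ln^{3/2}n/\varepsilon)^{2/5})$ Jacobians.

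For unbounded sets, we use the criterion of [18]. A point $x\in X$ is a $(\rho,\varepsilon)$-*strong solution* if some $v$ with $\|v\|_*\le\rho$ satisfies $\sup_{u\in X}\langle F(x)-v,x-u\rangle\le\varepsilon$.

COROLLARY 4.4. *Let $1<\nu<\infty$ and $q=\max\{2,\nu\}$. Suppose that (A.3) holds in the $\ell_\nu$ norm, and that a solution lies within a known distance $d_0$ of $x_0\in X$. Then $7N$ oracle calls give a $(\rho,\varepsilon)$-strong solution with*

$$\rho=\mathcal O(Ld_0^pN^{-\kappa}),\qquad\varepsilon=\mathcal O(Ld_0^{p+1}N^{-\kappa}).$$

*The constants depend only on $p$ and $\nu$.*

*Proof.* Take $h=C\|\cdot-x_0\|_\nu^q$ as in section 2, and $R=C^{1/q}d_0$. By (12) and Lemma 2.1(a), we have $\|z(s_k)-x^*\|\le\sqrt2R$. Also $\|y_k-z(s_k)\|\le R/8$ and $\|x^*-x_0\|\le R$. Hence $x_N$ and $z:=z(s_N)$ lie within $3R$ of $x_0$.

Put $v=-\nabla h(z)/\Lambda_N$, so that $\|v\|_*\le Cq(3R)^{q-1}/\Lambda_N$. The optimality condition for $z$ and the convexity of $h$ give

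$$\Lambda_N\sup_{u\in X}\langle F(x_N)-v,x_N-u\rangle=\langle s_N+\nabla h(z),x_N-z\rangle\le E(\Lambda_N,x_N)+h(x_N).$$

The right side is at most $R^q+C(3R)^q$. ∎

## 5. A matching lower bound.

In this section we show that the exponent $\kappa$ cannot be improved on $\ell_\nu$ balls with $1<\nu\le p+1$. The proof uses the classical device of a chain of hidden directions and a resisting oracle. For the Euclidean case, see [22].

THEOREM 5.1. *Let $p\ge1$ be an integer, $1<\nu\le p+1$, and $q=\max\{2,\nu\}$. There is $c=c(p,\nu)>0$ such that, for every $N\ge1$, the following holds in some dimension $n$.*

*Let $X$ be the unit $\ell_\nu$ ball of $\mathbb R^n$. Consider any deterministic method that queries $N$ points of $X$, receives the value and all derivatives of $F$ at each, and outputs $x\in X$. Then there is a monotone $C^\infty$ map $F:\mathbb R^n\to\mathbb R^n$, whose derivative of order $p-1$ is $1$-Lipschitz with respect to the $\ell_\nu$ norm and its dual, such that $\operatorname{gap}_w(x)\ge cN^{-\kappa}$.*

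*Proof.* Put $m=N+1$ and $\rho=1/(6m^{1+1/q})$. Denote the queries by $x^1,\dots,x^N$ and the output by $x^m$. Fix a $C^\infty$ function $\chi$ with $\chi=0$ on $(-\infty,1]$, $0\le\chi'\le1$, and $\chi'=1$ on $[2,\infty)$. Then $t-2\le\chi(t)\le\max\{t,0\}$.

We first define a linear map $V:\mathbb R^n\to\mathbb R^d$. We also give a rule that selects orthonormal vectors $o_1,\dots,o_m\in\mathbb R^d$, with $o_i$ chosen after $x^i$ is known, such that

$$\langle o_i,Vx^j\rangle<\rho\qquad(j\le i). \tag{13}$$

If $\nu\ge2$, let $V=I$ and $n=d\ge m(1+\rho^{-\nu})$. Each $x^j$ has at most $\rho^{-\nu}$ coordinates of size at least $\rho$. We can therefore take $o_i$ to be an unused coordinate vector.

If $\nu<2$, let $d=2m$, $n=2^d$, and $\nu'=\nu/(\nu-1)$. Index the coordinates by $\sigma\in\{-1,1\}^d$, and put $Vx=n^{-1/\nu'}\sum_\sigma x_\sigma\sigma$. Khintchine's inequality gives $\|V^Tw\|_{\nu'}\le\sqrt{\nu'}\|w\|_2$, so $\|Vx\|_2\le\sqrt{\nu'}\|x\|_\nu$. Moreover, every $w\in\mathbb R^d$ has the preimage $x_\sigma=n^{-1/\nu}\langle\sigma,w\rangle$, which satisfies $\|x\|_\nu\le\|w\|_2$. We take $o_i$ orthogonal to $o_1,\dots,o_{i-1}$ and to $Vx^1,\dots,Vx^i$.

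In both cases, define

$$G(w)=w-6m\,o_1-\sum_{i=2}^m\chi(\langle o_{i-1},w\rangle)\,o_i,\qquad F(x)=c_0\rho^p\,V^TG(Vx/\rho).$$

The sum is nonexpansive in the Euclidean norm, so $G$ and $F$ are monotone. By (13), the terms with $i>j$ vanish near $x^j$. Thus the answer to query $j$ involves only $o_1,\dots,o_j$, and the construction is consistent.

We now check smoothness. Since $q\le p+1$, the vector $(\langle o_i,Vx\rangle)_{i\le m}$ has $\ell_{p+1}$ norm at most a constant times $\|x\|_\nu$. Since $\chi^{(p)}$ is bounded, Hölder's inequality bounds the $p$th derivative of the nonlinear part of $F$ by a constant times $c_0$. The linear part contributes only when $p=1$. In that case $\nu\le2$, and the bound on $\|Vx\|_2$ applies. Hence a sufficiently small $c_0=c_0(p,\nu)>0$ gives the required Lipschitz constant.

Finally, let $u_1=6m$, $u_i=\chi(u_{i-1})$ for $1<i<m$, and $u_m=\chi(u_{m-1})/2$. All these numbers lie in $[2m,6m]$, so $\rho\|u\|_q\le1$. Hence some $\hat x\in X$ satisfies $V\hat x=\rho\sum_iu_io_i$. Since $G(V\hat x/\rho)=-u_mo_m$, (13) gives

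$$\operatorname{gap}_w(x^m)\ge\langle F(\hat x),x^m-\hat x\rangle\ge c_0\rho^{p+1}u_m(u_m-1)\ge2c_0\rho^{p+1}m^2=\frac{2c_0}{6^{p+1}}\,m^{-\kappa}.$$

As $m\le2N$, the result follows. ∎

## 6. A secant method on simplices.

In this section we obtain the rate $N^{-3/2}$ from values of $F$ alone. We assume the following.

(B.1) $n\ge2$ and $X=\{x\ge0:\sum_{i\in I_a}x_i=\pi_a\text{ for all }a\}$, where the sets $I_a$ partition $\{1,\dots,n\}$, $\pi_a>0$, and $\sum_a\pi_a=1$.

(B.2) $F$ is continuously differentiable near $X$. For a known $L>0$, all $x,x'\in X$, and all $i,j$,

$$|F'(x)_{ij}|\le L,\qquad|F'(x)_{ij}-F'(x')_{ij}|\le L\|x-x'\|_1 .$$

THEOREM 6.1. *Assume (B.1) and (B.2), and let $\ell:=\ln(2n^2)$. For every integer $N\ge1$, the deterministic method below evaluates $F$ at no more than $10N+1$ points of $X$ and outputs $x\in X$ with*

$$\operatorname{gap}(x)\le\frac{3072\,L\ell^2}{N^{3/2}}.$$

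The method maintains weights $\omega\in\mathbb R^n_{++}$ and a model $M$ of the Jacobian. The weights define the regularizer

$$h_\omega(u):=\sum_iu_i\ln(n^2\omega_iu_i).$$

We attach the subscript $\omega$ to the corresponding $\Phi$, $\delta$, $E$, and minimizer $z$. On each block $I_a$, the coordinates of $z_\omega(s)$ are proportional to $e^{-s_i}/\omega_i$. Moreover,

$$\delta_\omega(s;u)=\mathrm{KL}(u,z_\omega(s)),\qquad\text{where }\ \mathrm{KL}(u,z):=\sum_iu_i\ln(u_i/z_i).$$

The weights also define Euclidean norms on vectors and matrices,

$$|v|_\omega^2:=\sum_i\omega_iv_i^2,\qquad\|M\|_\omega^2:=\sum_{i,j}\omega_i\omega_jM_{ij}^2,$$

whose inner products we denote by $\langle\cdot,\cdot\rangle_\omega$. The model is kept in the closed convex set

$$\mathcal M:=\{M:\ |M_{ij}|\le L\ \ \forall i,j,\quad\langle M(u-u'),u-u'\rangle\ge0\ \ \forall u,u'\in X\}.$$

By (B.2) and monotonicity, $F'(x)\in\mathcal M$ for every $x\in X$. The parameters are

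$$c:=2^{-11},\qquad\beta:=\frac\ell N,\qquad\gamma:=\Big(\frac c{L\ell\sqrt N}\Big)^{1/2}.$$

**Ergodic secant method:**

0) Choose $x\in X$ and evaluate $F(x)$. Set $\Lambda=0$, $M=0$, and $\omega_i=1/n$ for all $i$.

1) If $\Lambda\ge N^2\gamma^2$, output $x$. Otherwise set $z=z_\omega(\Lambda F(x))$. While some $z_i>\omega_i$, double one such $\omega_i$ and recompute $z$.

2) Set $g=F(x)+N[F(x+(z-x)/N)-F(x)]$ and $\bar\Lambda=(\sqrt\Lambda+\gamma)^2$. For $\lambda\ge0$, let $y(\lambda)$ solve
$$y=z_\omega\big(\Lambda F(x)+\lambda[g+M(y-z)]\big). \tag{14}$$
If $\mathrm{KL}(y(\bar\Lambda-\Lambda),z)\le\beta$, take $\lambda=\bar\Lambda-\Lambda$ (a *full* trial). Otherwise take $\lambda\in(0,\bar\Lambda-\Lambda)$ with $\mathrm{KL}(y(\lambda),z)=\beta$ (a *short* trial).

3) Set $y=y(\lambda)$, $\Lambda^+=\Lambda+\lambda$, and $x^+=(\Lambda x+\lambda y)/\Lambda^+$, and evaluate $F(x^+)$. If $\delta_\omega(\Lambda^+F(x^+);y)\le\beta/2$, *accept*: set $(\Lambda,x)\leftarrow(\Lambda^+,x^+)$ and go to step 1.

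4) Otherwise *reject*. Put $d=y-z$ and
$$v=\Lambda^+F(x^+)-\Lambda F(x)-\lambda(g+Md).$$
Let $d^\circ_j=d_j$ if $y_j\le2z_j$, and $d^\circ_j=0$ otherwise. Define $U_{ij}=v_id_j^\circ/(4\beta\lambda\omega_j)$. Replace $M$ by the $\|\cdot\|_\omega$-projection of $M+U$ onto $\mathcal M$, and go to step 1.

**end**

Step 4 is a weighted update of Broyden type [3].

Step 2 is well defined. Equation (14) has a solution by Brouwer's theorem. Two solutions $y,y'$ satisfy

$$\mathrm{KL}(y,y')+\mathrm{KL}(y',y)=-\lambda\langle M(y-y'),y-y'\rangle\le0,$$

so the solution is unique. Uniqueness and compactness make $y(\cdot)$ continuous, and $y(0)=z$.

We will use one formula twice. If $y=z_\omega(s)$, then minimizing block by block and using $-\ln t\ge1-t$ gives, for every $v\in\mathbb R^n$,

$$\Phi_\omega(s+v)-\Phi_\omega(s)=-\sum_a\pi_a\ln\Big(\sum_{i\in I_a}\frac{y_i}{\pi_a}e^{-v_i}\Big)\ge\sum_iy_i(1-e^{-v_i}). \tag{15}$$

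After step 1 we have $z\le\omega$. The next result shows that the weights nevertheless have small total mass.

LEMMA 6.2. *At most $4N$ trials are accepted. At all times, $\|\omega\|_1\le4\ell$ and $\Lambda\operatorname{gap}(x)\le3\ell/2$.*

*Proof.* A weight is doubled only when $\omega_i<z_i\le1$, so always $\omega_i<2$. In particular, there are finitely many doublings. It also follows that $h_\omega\le\ell$ on $X$, and hence

$$E_\omega(\Lambda,x)\ge\Lambda\operatorname{gap}(x)-\ell .$$

Initially $h_\omega\ge0$, so $E_\omega\le0$. We now follow the changes in $E_\omega$.

Doubling $\omega_i$ adds $u_i\ln2$ to $h_\omega(u)$. By (15), this lowers $E_\omega$ by at least $z_i/2$, which exceeds half the increase in $\|\omega\|_1$.

By Lemma 3.1, an accepted trial changes $E_\omega$ by at most $\beta/2-\mathrm{KL}(y,z)$. This is at most $\beta/2$ for a full trial and equals $-\beta/2$ for a short one. At most $N$ full trials are accepted, since each increases $\sqrt\Lambda$ by $\gamma$. A rejection leaves $E_\omega$ unchanged.

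Thus, if $K$ short trials have been accepted so far,

$$\Lambda\operatorname{gap}(x)+\frac{K\beta}2+\frac{\|\omega\|_1-1}2\le\ell+\frac{N\beta}2=\frac{3\ell}2.$$

All three terms on the left are nonnegative. Hence $K\le3N$ and $\|\omega\|_1\le3\ell+1\le4\ell$. ∎

It remains to count the rejections. At every trial we have $\sqrt\Lambda<N\gamma$ and $\sqrt{\Lambda^+}-\sqrt\Lambda\le\gamma$. Therefore

$$\Lambda^+\le\bar\Lambda\le4N^2\gamma^2,\qquad\lambda^2\le4\gamma^2\Lambda^+,\qquad\lambda\le4N\gamma^2. \tag{16}$$

LEMMA 6.3. *A rejection lowers $\|F'(x)-M\|_\omega^2$ by at least $1/(64\lambda^2)$.*

*Proof.* Write $W=F'(x)-M$, so that $|W_{ij}|\le2L$. We use $\ell\ge2$ repeatedly.

We first estimate $d$. Since $t\ln t-t+1\ge(t-1)^2/(2\max\{1,t\})$ and $\mathrm{KL}(y,z)\le\beta$, we have

$$\sum_i\frac{d_i^2}{\max\{y_i,z_i\}}\le2\beta .$$

Let $S=\{i:y_i>2z_i\}$. For $i\in S$ we have $y_i<2d_i$, and so $d_i<2d_i^2/y_i$. For $i\notin S$ we have $\max\{y_i,z_i\}\le2\omega_i$. Together with Pinsker's inequality, these facts give

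$$\|d-d^\circ\|_1\le4\beta,\qquad\sum_{i\in S}y_i\le8\beta,\qquad\sum_j\frac{(d_j^\circ)^2}{\omega_j}\le4\beta,\qquad\|d\|_1\le\sqrt{2\beta}. \tag{17}$$

We next compare $v$ with $\lambda Wd$. By (B.2), the remainder in the first-order expansion of $F(x')$ about $x$ has $\ell_\infty$ norm at most $\frac L2\|x'-x\|_1^2$. Since $X$ has $\ell_1$ diameter at most $2$,

$$\|\Lambda^+F(x^+)-\Lambda^+F(x)-\lambda F'(x)(y-x)\|_\infty\le2L\lambda^2/\Lambda^+,$$

$$\|g-F(x)-F'(x)(z-x)\|_\infty\le2L/N .$$

By (16), it follows that $\|v-\lambda Wd\|_\infty\le16L\gamma^2$. Combining this with (16) and (17), we obtain

$$\|v\|_\infty\le16L\gamma^2+8LN\gamma^2\sqrt{2\beta}\le16c, \tag{18}$$

$$\|v-\lambda Wd^\circ\|_\infty\le16L\gamma^2+32LN\gamma^2\beta\le40c/\sqrt N. \tag{19}$$

We now use the fact that the trial was rejected. By (14), $y=z_\omega(\Lambda^+F(x^+)-v)$. Hence (15) and $\|v\|_\infty\le1$ give

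$$\frac\beta2<\delta_\omega(\Lambda^+F(x^+);y)\le\sum_iy_i(e^{-v_i}-1+v_i)\le\sum_iy_iv_i^2 .$$

By (17) and (18), the indices in $S$ contribute at most $8\beta(16c)^2\le\beta/4$ to the last sum. The other indices contribute at most $2|v|_\omega^2$. Thus $|v|_\omega^2>\beta/8$.

On the other hand, (19) and Lemma 6.2 give

$$|v-\lambda Wd^\circ|_\omega\le80c\sqrt\beta\le|v|_\omega/4 .$$

By the definition of $U$ and by (17), we conclude that

$$\langle W,U\rangle_\omega=\frac{\langle v,\lambda Wd^\circ\rangle_\omega}{4\beta\lambda^2}\ge\frac34\cdot\frac{|v|_\omega^2}{4\beta\lambda^2},\qquad\|U\|_\omega^2\le\frac{|v|_\omega^2}{4\beta\lambda^2}.$$

Therefore

$$\|W-U\|_\omega^2\le\|W\|_\omega^2-\frac{|v|_\omega^2}{8\beta\lambda^2}\le\|W\|_\omega^2-\frac1{64\lambda^2}.$$

Projection onto $\mathcal M$ does not increase the distance to $F'(x)\in\mathcal M$. ∎

The matrix to be learned changes at each acceptance. Because it is the Jacobian at the ergodic mean, its total change is small.

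LEMMA 6.4. *At most $N$ trials are rejected.*

*Proof.* Consider any finite initial sequence of trials, and follow the nonnegative quantity

$$\Psi:=\bar\Lambda\,\|F'(x)-M\|_\omega^2=\sum_{i,j}\bar\Lambda\,\omega_i\omega_j\,(F'(x)-M)_{ij}^2 .$$

By Lemma 6.3 and (16), each rejection lowers $\Psi$ by at least $1/(256\gamma^2)$. Between an acceptance and the next trial, we account first for the change in $x$, and then for the changes in $\bar\Lambda$ and $\omega$.

When $x$ is replaced by $x^+$, each entry of $F'(x)$ changes by at most $2L\lambda/\Lambda^+$. Each squared entry of $F'(x)-M$ therefore changes by at most $8L^2\lambda/\Lambda^+$. Since $\bar\Lambda\le2\Lambda^++2\gamma^2$ and $\|\omega\|_1\le4\ell$, the increase in $\Psi$ is at most

$$128L^2\ell^2(2\lambda+2\gamma^2).$$

There are at most $4N$ acceptances, and by (16) their values of $\lambda$ sum to at most $4N^2\gamma^2$. These increases therefore total at most $2048L^2\ell^2N^2\gamma^2$.

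Each product $\bar\Lambda\omega_i\omega_j$ is nondecreasing and multiplies a number in $[0,4L^2]$. Hence the initial value of $\Psi$ and all increases due to $\bar\Lambda$ and $\omega$ total at most

$$4L^2\cdot4N^2\gamma^2\cdot(4\ell)^2=256L^2\ell^2N^2\gamma^2 .$$

The number of rejections is thus at most

$$256\gamma^2\cdot2304L^2\ell^2N^2\gamma^2=256\cdot2304\,c^2N<N. \qquad ∎$$

*Proof of Theorem 6.1.* By Lemmas 6.2 and 6.4, there are at most $5N$ trials. Each uses two evaluations, and step 0 uses one. At termination $\Lambda\ge N^2\gamma^2$, so Lemma 6.2 gives

$$\operatorname{gap}(x)\le\frac{3\ell}{2N^2\gamma^2}=\frac{3072\,L\ell^2}{N^{3/2}}. \qquad ∎$$

COROLLARY 6.5 (convex-concave games). *Let $\varphi$ be convex-concave on $\Delta_{n_1}\times\Delta_{n_2}$ and of class $C^3$ near this set. Suppose that its second and third partial derivatives are bounded there by a known $L$ in absolute value. Then a pair of strategies with duality gap at most $\varepsilon$ is found with*

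$$\mathcal O\Big(1+\big(L\ln^2(n_1+n_2)/\varepsilon\big)^{2/3}\Big)$$

*evaluations of $\nabla\varphi$.*

*Proof.* Let $X=\frac12(\Delta_{n_1}\times\Delta_{n_2})$ and $F(x)=2(\nabla_1\varphi(2x),-\nabla_2\varphi(2x))$. This map is monotone on $X$ and satisfies (B.2) with constant $8L$. By convexity and concavity, the duality gap at $2x$ is at most $\operatorname{gap}(x)$. Now apply Theorem 6.1. ∎

## 7. Concluding remarks.

In [18] the ergodic mean is formed after the iterates have been computed, and the nonlinearity of $F$ limits its quality as a strong solution. Querying the mean removes this loss. It also reduces the Taylor error by the factor $\theta_k^p$ in section 4, and it keeps the Jacobian nearly constant in section 6.

Several questions remain open. We have not proved that Theorem 4.3 is optimal for $\nu>p+1$ or on the simplex, nor that Theorem 3.3 is optimal. For $p>2$, we have shown that (7) is solvable but have not given an efficient procedure for solving it.

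Theorem 6.1 includes bilinear games, so the lower bound of [14] applies to its class. The theorem saves evaluations of $F$, however, and we claim no saving in arithmetic operations. Finally, its proof needs the Jacobian to be Lipschitz continuous. We do not know whether $1/\varepsilon$ can be beaten on the simplex, with polylogarithmic dependence on $n$, for monotone maps that are only Lipschitz continuous.
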